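# The Price of d-Rectangularity in Distributionally Robust Offline Reinforcement Learning: A Minimax Staircase from $d$ to $d^2$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2022) made distributionally robust offline reinforcement learning compatible with linear function approximation by placing a KL ball of radius $\rho$ around each of $d$ latent factors. We determine how far their dependence on $d$ can be improved when the features are dense, meaning that each state-action pair mixes $d^{1-o(1)}$ factors.

Given $N=d^{\alpha}$ well-explored trajectories with $2-\frac1k<\alpha<2-\frac1{k+1}$, the minimax suboptimality of the two-stage problem converges to a constant $\Delta_k>0$. This constant is twice the error of the best degree-$k$ polynomial approximation to the KL worst-case mean, and $\Delta_k\sim\rho/(2\log k)$. For horizon $H$ the answer is $\binom H2\Delta_k$, up to a factor that tends to one as $k\to\infty$. High accuracy therefore needs nearly $d^2$ trajectories. On the same MDPs, $d^{1+o(1)}$ trajectories suffice for the larger $(s,a)$-rectangular ambiguity set.

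## 1 Introduction

Offline reinforcement learning (RL) computes a policy from logged trajectories. Its distributionally robust version also asks that the policy do well under every transition model in an ambiguity set. The classical $(s,a)$-rectangular set perturbs each state-action pair separately (Iyengar, 2005; Nilim & El Ghaoui, 2005), which destroys the linearity of value functions. Ma et al. (2022) restored linearity by writing each transition as a known mixture of $d$ unknown factors and perturbing the factors. This $d$-rectangular set has become a standard model for robust RL with linear features.

Their error bound for well-explored data is $\tilde O(d^{1/2}/N^{1/2})$. Its constant scales as $c^{-1/2}$, where $c$ is the least eigenvalue of the feature covariance. For one-hot features $c$ can be $1/d$. For dense features, such as random points of the simplex, $c$ is at most about $1/d^2$ under any behavior policy. The bound then asks for about $d^3$ trajectories, whereas about $d$ suffice without robustness. This leads to our question:

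*How many trajectories does a $d$-rectangular ambiguity set cost when the aggregation is soft?*

We make four contributions.

1. We find the limiting minimax suboptimality between $d$ and $d^2$ trajectories. As a function of $\log_d N$ it is a staircase with infinitely many steps, which can drop only at $3/2,\,5/3,\,7/4,\dots$ (Theorem 4.2).
2. We prove the lower bound for **every** dense feature map and **every** behavior policy in the underlying bandit. For well-explored data it is tight within a factor of two, design by design (Theorem 4.1).
3. We give an algorithm that attains the staircase with $N\ll1/c$, where the least-squares estimate of an individual factor is uninformative. A variant solves the $(s,a)$-rectangular problem with $d^{1+o(1)}$ trajectories (Theorem 4.3).
4. We show that the nearly quadratic cost persists under the dual-variable assumption of Ma et al., and with access to a simulator (Section 5).

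### 1.1 Related Work

**Robust RL with linear features:** Factored ambiguity sets are due to Goyal & Grand-Clément (2023). Following Ma et al. (2022), offline guarantees were obtained by Blanchet et al. (2023), Wang et al. (2024) and Liu & Xu (2024). The last two papers treat total variation balls. They bound the error by $\sqrt d$ times the diagonal quantity $\sum_i\|\phi_i\mathbf 1_i\|_{\Lambda^{-1}}$, where $\Lambda$ is a Gram matrix of the data.

The closest work to ours is Liu & Xu (2024). They prove a lower bound of the order of this quantity on one family of instances, and suggest that function approximation is harder in robust than in standard offline RL. Tang et al. (2025) give analogous bounds for regularized problems. For KL balls, we quantify the extra difficulty. We also show that on dense features it is described neither by the diagonal quantity nor by the non-robust quantity $\|\phi\|_{\Lambda^{-1}}$ of Jin et al. (2021).

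**Tabular lower bounds:** Shi & Chi (2024) and Wang et al. (2026) prove lower bounds for KL-robust tabular MDPs. There each factor is sampled directly, so the effect studied here does not arise.

**Functional estimation:** We use the duality between polynomial approximation and moment-matching priors, developed by Lepski et al. (1999), Cai & Low (2011) and Wu & Yang (2016). Kong & Valiant (2018) found accuracy-dependent exponents of $d$ for estimating the noise level in regression. To handle arbitrary designs we combine moment matching with a leverage-reducing reweighting, an idea due to Cohen et al. (2015).

## 2 Preliminary

### 2.1 MDP Structure and Notations

We consider an episodic MDP with finitely many states, $A$ actions, horizon $H\ge2$ and initial distribution $\mu$. A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$, and
$$P_h(\cdot|s,a)=\sum_{i=1}^d\phi_i(s,a)\psi_{h,i},\qquad r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1].$$
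The factors $\psi_{h,i}$ are unknown distributions over states. We write $\nu(g)=\int g\,d\nu$, $\operatorname{osc}(f)=\sup f-\inf f$, and $\odot$ for the entrywise product. Unless stated otherwise, limits are taken as $d\to\infty$ with $H$, $\rho>0$ and the integer $k\ge1$ fixed.

### 2.2 Distributionally Robust Offline RL

For a law $\nu$ on $[0,1]$, the worst-case mean has the following dual form (Hu & Hong, 2013):
$$F(\nu)=\inf_{\mathrm{KL}(\nu'\|\nu)\le\rho}\operatorname{mean}(\nu')=\sup_{\beta>0}\big\{-\beta\log\nu(e^{-x/\beta})-\beta\rho\big\}.\tag{1}$$
Let $h<H$, let $V$ take values in $[0,H-h]$, and let $\nu_i$ be the law of $V(s')/(H-h)$ under $\psi_{h,i}$. The two robust Bellman operators are
$$\mathbb B_hV=r_h+(H-h)\cdot\begin{cases}\sum_i\phi_iF(\nu_i)&d\text{-rectangular},\\ F\big(\sum_i\phi_i\nu_i\big)&(s,a)\text{-rectangular}.\end{cases}$$
In both cases the robust values $V_h^\pi$ and $V_h^*$ follow from backward induction. We set $\operatorname{SubOpt}(\pi)=\mu(V_1^*-V_1^\pi)$. The $d$-rectangular set is our default.

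The dataset consists of $N$ independent trajectories of a behavior policy $\bar\pi$ in the nominal model. Put $\Sigma_h=\mathbb E_{\bar\pi}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. We describe the design by two numbers $m$ and $c$ such that
$$\|\phi(s,a)\|_2^2\le1/m\ \text{ for all }(s,a),\qquad\Sigma_h\succeq cI\ \text{ for all }h.\tag{2}$$
The number $m\le d$ is the effective number of factors in a mixture. Taking traces gives $c\le1/(md)$.

The **robust bandit** is the one-step version. Action $a$ has a known feature $\phi(a)$ and returns a reward with law $\sum_i\phi_i(a)\nu_i$, where the $\nu_i$ are unknown laws on $[0,1]$. Its robust value is $Q(a)=\sum_i\phi_i(a)F(\nu_i)$. The data are $N$ independent action-reward pairs with $a\sim\bar\pi$, and $\Sigma=\mathbb E_{\bar\pi}[\phi\phi^\top]$.

### 2.3 Polynomial Approximation

A *polynomial of degree $k$* in $\nu$ is a finite sum
$$G(\nu)=\sum_jc_j\prod_{l=1}^k\nu(g_{j,l}),\qquad g_{j,l}:[0,1]\to[-1,1]\text{ continuous}.\tag{3}$$
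Lower degrees are included by taking $g_{j,l}=1$. We write $\|G\|=\sum_j|c_j|$ and define
$$\Delta_k=\inf_{\deg G\le k}\operatorname{osc}(F-G)=2\inf_{\deg G\le k}\sup_\nu|F(\nu)-G(\nu)|.$$
This number depends only on $k$ and $\rho$.

## 3 Motivating Example

Ma et al. motivate their model with a bandit whose actions mix two reward laws. We consider a $d$-dimensional analogue. Let $d=2^n-1$, and index both actions and factors by the nonzero vectors of $\mathbb F_2^n$. Action $a$ mixes uniformly the $m=(d+1)/2$ factors $i$ with $\langle a,i\rangle=1$. Two actions share $m/2$ factors, and two factors share $m/2$ actions. Uniform behavior therefore gives
$$\Sigma=\frac{I+\mathbf 1\mathbf 1^\top}{d(d+1)},$$
which is also the second moment of the uniform distribution on the simplex.

This bandit has only $d$ arms. When $N=d^\alpha$ with $\alpha>1$, the reward distribution function of every arm can be estimated uniformly well. Nevertheless, the minimax suboptimality has the following limits.

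| Exponent $\alpha$ | Non-robust or $(s,a)$-rectangular | $d$-rectangular |
|---|---|---|
| $1<\alpha<3/2$ | $0$ | $\Delta_1/2$ |
| $3/2<\alpha<5/3$ | $0$ | $\Delta_2/2$ |
| $2-\frac1k<\alpha<2-\frac1{k+1}$ | $0$ | $\Delta_k/2$ |
| $\alpha\ge2$ | $0$ | $0$ |

To see the obstacle in the first row, compare two arms. The factors of one are fair coins. The factors of the other are deterministic, half equal to $0$ and half equal to $1$. The arms have the same reward law, but a KL adversary can move only the first. Telling them apart requires the second moment of the factors. Later rows require higher moments.

With $\Lambda=N\Sigma$, this example has $\|\phi\|_{\Lambda^{-1}}=\sqrt{d/N}$ and $\sum_i\|\phi_i\mathbf 1_i\|_{\Lambda^{-1}}=d/\sqrt N$. The first vanishes in every row of the table. The second diverges at $N=d^2/\log d$, where Theorem 4.1 shows that the minimax suboptimality tends to zero.

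## 4 Linear Function Approximation with Dense Features

### 4.1 Minimax Suboptimality

Throughout, $N=d^{\alpha+o(1)}$.

**Assumption 4.1 (Dense Features).** $m=d^{1-o(1)}$ and $\log A=d^{o(1)}$.

**Assumption 4.2 (Well-explored Dataset).** $c=d^{-2+o(1)}$.

Since $c\le1/(md)$, Assumption 4.2 describes the best coverage that dense features allow.

For a bandit and a distribution $\pi$ over actions, let $\phi(\pi)=\sum_a\pi(a)\phi(a)$. The radius and diameter of the features in total variation are
$$\underline\kappa=\min_\pi\max_a\tfrac12\|\phi(a)-\phi(\pi)\|_1,\qquad\overline\kappa=\max_{a,a'}\tfrac12\|\phi(a)-\phi(a')\|_1 .$$
They satisfy $\overline\kappa/2\le\underline\kappa\le\overline\kappa$. Let $\mathfrak R(\phi,\bar\pi)=\inf_{\hat\pi}\sup_{\nu_1,\dots,\nu_d}\mathbb E\operatorname{SubOpt}(\hat\pi)$. The design $(\phi,\bar\pi)$ is fixed and known to the learner.

**Theorem 4.1 (Every Dense Design).** *Consider any sequence of bandit designs satisfying Assumption 4.1.*

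*(a) If $\alpha<2-\frac1{k+1}$, then $\mathfrak R(\phi,\bar\pi)\ge\underline\kappa\,\Delta_k-o(1)$.*

*(b) If $\alpha>2-\frac1k$ and Assumption 4.2 holds, then $\mathfrak R(\phi,\bar\pi)\le\overline\kappa\,\Delta_k+o(1)$.*

In Section 3 we have $\overline\kappa=1/2$. Each factor belongs to $m$ of the $d$ arms, so any $\phi(\pi)$ gives mass at most $m/d$ to the support of some arm. Hence $\underline\kappa\ge1-m/d\to1/2$, which gives the last column of the table.

For MDPs, let $\mathcal M_H(d)$ be the class of all instances and behavior policies that have $A\le d$ and satisfy (2) with $m=d/\log^2d$ and $c=(d\log d)^{-2}$. The number of states is unrestricted. Let $\mathfrak R_H$ be the minimax expected suboptimality over this class. For convenience, $d$ runs through the even integers.

**Theorem 4.2 (The Staircase).**

*(a) If $\alpha<2-\frac1{k+1}$, then $\liminf\mathfrak R_H\ge\max\{1,(1-\epsilon_k)\binom H2\}\,\Delta_k$. Here $\epsilon_k\to0$ as $k\to\infty$, with $H$ and $\rho$ fixed.*

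*(b) If $\alpha>2-\frac1k$, then $\limsup\mathfrak R_H\le\binom H2\Delta_k$.*

*(c) With the $(s,a)$-rectangular set of the same radius, the minimax suboptimality over $\mathcal M_H(d)$ tends to zero for every $\alpha>1$.*

*In particular, $\mathfrak R_2\to\Delta_k$ whenever $2-\frac1k<\alpha<2-\frac1{k+1}$.*

The next result gives the heights of the steps.

**Proposition 4.1.** *We have $\Delta_1=\max_\nu\{\operatorname{mean}(\nu)-F(\nu)\}>\Delta_2$, and $G=\operatorname{mean}$ attains $\Delta_1$. As $k\to\infty$,*
$$\Delta_k=(1+o(1))\frac{\rho}{2\log k}.$$

Since $\Delta_k$ is nonincreasing, every $\Delta_k$ is positive and there are infinitely many drops. Two consequences follow for $H=2$.

- For $1<\alpha<3/2$, it is asymptotically minimax optimal to **ignore robustness** and maximize the estimated nominal value.
- For accuracy $\varepsilon\in(\Delta_k,\Delta_{k-1})$ with $k\ge2$, the sample complexity is $d^{2-1/k+o(1)}$. As $\varepsilon\to0$, this $k$ grows as $\exp\big((1+o(1))\rho/(2\varepsilon)\big)$.

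### 4.2 Moment-Based Robust Value Iteration

The DRVI-L algorithm of Ma et al. inserts a regression estimate of each factor into (1). When $cN\ll1$, the noise in these estimates can exceed their range. We instead estimate $G(\nu_i)$ without bias, and let the noise average out across factors.

**Algorithm 1 (Moment-Based DRVI).** The inputs are a polynomial $G$ as in (3) and an integer $B$. Split the data into folds $(h,b,l)\in[H]\times[B]\times[k]$, each with $n=\lfloor N/(HBk)\rfloor$ trajectories. For $h=H,\dots,1$:

1. Solve for $\theta_h$ from the stage-$h$ rewards in fold $(h,1,1)$.
2. If $h<H$, regress $g_{j,l}\big(\hat V_{h+1}(s_{h+1})/(H-h)\big)$ on $\phi(s_h,a_h)$ by ordinary least squares in fold $(h,b,l)$. Call the coefficient vector $\hat y^{\,b}_{j,l}\in\mathbb R^d$.
3. With the second term omitted when $h=H$, set
$$\hat Q_h=\phi^\top\theta_h+(H-h)\operatorname*{median}_{b\in[B]}\sum_jc_j\,\phi^\top\big(\hat y^{\,b}_{j,1}\odot\cdots\odot\hat y^{\,b}_{j,k}\big).$$
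4. Let $\hat\pi_h$ be greedy for $\hat Q_h$. Let $\hat V_h$ be $\max_a\hat Q_h(\cdot,a)$ clipped to $[0,H-h+1]$.

If a Gram matrix is singular, the output is arbitrary. For the $(s,a)$-rectangular problem, replace $\phi^\top(\odot_l\hat y^{\,b}_{j,l})$ by $\prod_l\phi^\top\hat y^{\,b}_{j,l}$.

**Theorem 4.3.** *Assume (2), and let $u=2/(cn)$. With probability at least $1-HBkd\,e^{-cmn/8}-HdA\,e^{-B/16}$,*
$$\operatorname{SubOpt}(\hat\pi)\le\binom H2\Big(2\sup|F-G|+4\|G\|\sqrt v\Big)+\frac{32H^2(1+\rho)}B,$$
*where*
$$v=\frac{(1+u)^k-1}{m}\quad(d\text{-rectangular}),\qquad v=\Big(1+\frac um\Big)^k-1\quad((s,a)\text{-rectangular}).$$

The two formulas for $v$ explain the separation. Mixing reduces the variance by a factor $m$. The $(s,a)$-rectangular operator gains this factor in each of the $k$ terms of a product, while the $d$-rectangular operator gains it only once.

### 4.3 Hard Instances

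**Definition 4.1 (Matched Pair).** Let $\mathcal X\subset[0,1]$ be finite and contain $0$ and $1$. A *$k$-matched pair* consists of two priors $\omega_0,\omega_1$ on a compact set of strictly positive laws on $\mathcal X$, such that $\omega_0(G)=\omega_1(G)$ for every polynomial $G$ of degree $k$. We write $f_0=\omega_0(F)$ and $f_1=\omega_1(F)$.

Every such pair satisfies $f_1-f_0\le\Delta_k$.

**Lemma 4.1.** *(a) There are $k$-matched pairs with $f_1-f_0$ arbitrarily close to $\Delta_k$.*

*(b) There are $k$-matched pairs on $\{0,1\}$ such that, as $k\to\infty$, $f_0\to1$ and $f_1-f_0\ge(1-o(1))\rho/(2\log k)$.*

The main step shows that any set $T$ of factors can be given the advantage $f_1-f_0$ without the data revealing $T$. We write $\phi_T=\sum_{i\in T}\phi_i$.

**Lemma 4.2 (Hidden Advantage).** *Fix a $k$-matched pair, and let $\mathcal C$ be the closed convex hull of its two supports. Consider bandit designs satisfying Assumption 4.1, with*
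$$N\le m^2d^{-1/(k+1)}/\log^6d.$$
*There are numbers $\delta_d\to0$, a law $\mathbb Q$ on datasets, and priors $\Pi_T$ on $(\nu_1,\dots,\nu_d)$ such that the following hold for every $T\subset[d]$.*

*(i) Almost surely under $\Pi_T$, every $\nu_i$ is a law on $\mathcal X$ within $\delta_d$ of $\mathcal C$ in the sup norm, and*
$$\max_a\big|Q(a)-f_0-(f_1-f_0)\phi_T(a)\big|\le\delta_d.$$

*(ii) The marginal law of the data under $\Pi_T$ is within $\delta_d$ of $\mathbb Q$ in total variation.*

## 5 Extensions

### 5.1 A Lower Bound on the Dual Variable

Ma et al. (Assumption 4.4) require the maximizer in the dual problem of every factor to be at least a known $\underline\beta>0$. We impose this at the stages $h<H$, which are those where a dual problem is solved. It excludes the nearly deterministic factors that make $\Delta_k$ decay slowly. It does not remove the nearly quadratic cost.

Identify a law on $\{0,1\}$ with its mass $p$ at $0$. Then $F=1-q(p)$, where $q(p)$ is the largest $q$ with $\mathrm{kl}(q\|p)\le\rho$. For $0<p<e^{-\rho}$, the maximizer in (1) is
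$$\beta^*(p)=\Big(\log\frac{q(p)(1-p)}{p(1-q(p))}\Big)^{-1}.$$

**Theorem 5.1.** *Suppose $\underline\beta<\beta^*(p_0)$ for some $p_0\in(0,e^{-\rho})$. Restrict $\mathcal M_H(d)$ to instances in which the dual maximizer exceeds $\underline\beta$ for every $h<H$, every factor and the value function of every policy. For each $\alpha<2$, the minimax suboptimality stays bounded away from zero.*

For any given $\underline\beta$, the hypothesis holds with $p_0=1/2$ once $\rho$ is small enough.

### 5.2 Beyond Offline Data

In Theorem 4.1 the behavior policy is fixed before the instance is chosen. When all feature entries are small, as in Section 3, a learner that chooses its own data also pays a nearly quadratic cost.

**Theorem 5.2.** *Consider bandits with $\max_{a,i}\phi_i(a)\le d^{-1+o(1)}$ and $\log A=d^{o(1)}$. Let the learner choose its $N$ actions adaptively. If $\alpha<2-\frac2{k+1}$, then its worst-case expected suboptimality is at least $\underline\kappa\Delta_k-o(1)$.*

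We do not determine the exact thresholds for adaptive learners, the limits at $\alpha=2-1/k$, or the exact constant for fixed $k$ when $H>2$.

## A Proof of Lemma 4.1 and Proposition 4.1

We begin with three observations.

**Continuity.** The term $-\beta\log\nu(e^{-x/\beta})$ lies in $[0,1]$ and is nondecreasing in $\beta$. For $0<b\le1/\rho$, let $F_b$ be the supremum in (1) restricted to $\beta\in[b,1/\rho]$. The objective is negative for $\beta>1/\rho$. For $\beta<b$, it exceeds its value at $b$ by at most $b\rho$. Hence
$$F_b\le F\le F_b+b\rho.\tag{4}$$
Each $F_b$ is weakly continuous. So $F$ is continuous on the compact space of laws on $[0,1]$.

**Rounding.** Let $g_0,\dots,g_J$ be the piecewise linear hat functions of the grid $\{0,1/J,\dots,1\}$. Let $\nu^J$ put mass $\nu(g_j)$ on $j/J$. The laws $\nu$ and $\nu^J$ can be coupled within distance $1/J$. By (1), $|F(\nu)-F(\nu^J)|\le1/J$.

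**Duality.** Let $\mathcal K$ be a compact set of laws on a finite set, and suppose $\delta=\inf_{\deg G\le k}\operatorname{osc}_{\mathcal K}(F-G)>0$. Then $F$ is at distance $\delta/2$ in $C(\mathcal K)$ from the polynomials of degree $k$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm $2$ annihilates these polynomials and integrates $F$ to $\delta$. Its positive and negative parts are priors $\omega_1,\omega_0$ on $\mathcal K$ with matching moments and $f_1-f_0=\delta$.

*Proof of Lemma 4.1.* It suffices to construct priors without the requirement of strict positivity. Mixing each law with a small multiple of the uniform law on $\mathcal X$ is an affine map, so it preserves moment matching. By continuity, it changes $f_0$ and $f_1$ arbitrarily little.

(b) For small $p$, the number $q=\rho/\log(1/p)$ lies in $[p,1]$, and $\mathrm{kl}(q\|p)\le q\log(1/p)=\rho$. Thus
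$$q(p)\ge\rho/\log(1/p),\qquad\lim_{p\to0}q(p)=q(0)=0.\tag{5}$$
Take $p=(k\log k)^{-2}$. By Fact F.2, the functional $G\mapsto G(p)-G(0)$ has norm at most $2/\log^2k$ on polynomials of degree $k$ on $[0,1]$. It is therefore represented by a signed measure $\lambda_+-\lambda_-$ with total mass zero and norm at most $2/\log^2k$.

Let $\omega_1$ be proportional to the unit mass at $0$ plus $\lambda_+$. Let $\omega_0$ be proportional to the unit mass at $p$ plus $\lambda_-$. Their moments match up to degree $k$, and
$$f_1=1-O(\log^{-2}k),\qquad f_0=1-q(p)+O(\log^{-2}k).$$
The claim follows from (5). It also shows that $\Delta_k>0$ for every $k$.

(a) If $G$ is a polynomial of degree $k$ in a law on the grid, then $\nu\mapsto G(\nu^J)$ is a polynomial of degree $k$ in $\nu$. So the set of all laws on the grid has $\delta\ge\Delta_k-2/J$. Apply duality with $J$ large. ∎

*Proof of Proposition 4.1.* **Degree one.** The function $\operatorname{mean}-F$ is nonnegative and vanishes at point masses. Its oscillation therefore equals its maximum. Conversely, for $G$ of degree one and any $\nu$,
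$$\int(F-G)(\delta_x)\,\nu(dx)-(F-G)(\nu)=\operatorname{mean}(\nu)-F(\nu).$$
The left side is at most $\operatorname{osc}(F-G)$. This proves the formula for $\Delta_1$.

**Degree two.** Let $\lambda=\min\{1,\sqrt\rho\}$. The law with density $1-\lambda(x-\operatorname{mean}(\nu))$ relative to $\nu$ has $\mathrm{KL}\le\chi^2\le\rho$. Hence $\operatorname{mean}-\lambda\operatorname{Var}-F\ge0$. This continuous function attains its maximum. It is zero at point masses and strictly below $\Delta_1$ elsewhere. Since $\operatorname{Var}$ has degree two, $\Delta_2<\Delta_1$.

**Large degree.** The lower bound is Lemma 4.1(b). For the upper bound, take $J=\lceil\log^2k\rceil$ and $1/(2b)=\log k-6\log\log k$. Extend $F_b$ from laws on the grid to all $p\in[0,1]^{J+1}$ by
$$\tilde F(p)=\max_{\beta\in[b,1/\rho]}\Big\{-2\beta\log\max\Big[\Big(\sum_jp_je^{-j/(J\beta)}\Big)^{1/2},\,e^{-1/(2\beta)}\Big]-\beta\rho\Big\}.$$
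The square root is a weighted Euclidean norm of $(\sqrt{p_j})_j$ with weights at most one. So $\tilde F$ is Lipschitz in each $\sqrt{p_j}$, with constant $(2/\rho)e^{1/(2b)}=O(k/\log^6k)$.

Substitute $p_j=(1-\cos\vartheta_j)/2$. The resulting function is even and periodic in each $\vartheta_j$, with the same Lipschitz bound. Convolve it in each variable with the kernel of Fact F.2 of degree $\lfloor k/(J+1)\rfloor$. Each of the $J+1$ convolutions changes the function by $O(\log^{-4}k)$.

The result is a polynomial in $p$ of total degree at most $k$. Evaluating it at $p_j=\nu(g_j)$ gives a polynomial $G$. By (4) and the rounding bound,
$$\operatorname{osc}(F-G)\le b\rho+O(\log^{-2}k)=(1+o(1))\frac\rho{2\log k}.\qquad∎$$

## B Proof of Theorem 4.3

**Step 1: Gram matrices.** By Fact F.1, with probability at least $1-HBkd\,e^{-cmn/8}$, the stage-$h$ Gram matrix of every fold $(h,b,l)$ satisfies $\Lambda\succeq(cn/2)I$. Condition on all the state-action pairs entering these matrices, and assume this event. Every $\theta_h$ is then recovered exactly.

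**Step 2: one backup.** Fix $h<H$. Condition also on $\hat V_{h+1}$, which is computed from other trajectories. Let $\nu_i$ be the law of $\hat V_{h+1}/(H-h)$ under $\psi_{h,i}$.

Fix $j$ and $b$. The vectors $\hat y_l=\hat y^{\,b}_{j,l}$ are independent across $l$. They have means $y_l=(\nu_i(g_{j,l}))_i\in[-1,1]^d$ and covariances at most $\Lambda^{-1}\preceq uI$. Put $y=\odot_ly_l$. By the Schur product theorem,
$$\mathbb E\big[(\odot_l\hat y_l)(\odot_l\hat y_l)^\top\big]\preceq\odot_l\big(y_ly_l^\top+uI\big)=yy^\top+\operatorname{diag}_i\Big(\prod_l(y_{l,i}^2+u)-\prod_ly_{l,i}^2\Big).$$
The diagonal entries in the last term are at most $(1+u)^k-1$. Thus $\phi^\top(\odot_l\hat y_l)$ has mean $\sum_i\phi_i\prod_l\nu_i(g_{j,l})$ and variance at most $v$.

In the $(s,a)$-rectangular case, $\prod_l\phi^\top\hat y_l$ is a product of independent variables with means in $[-1,1]$ and variances at most $u/m$. Its variance is again at most the stated $v$.

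Each of the $B$ independent terms in the median therefore has standard deviation at most $\|G\|\sqrt v$. Its mean is $\sum_i\phi_iG(\nu_i)$ in the first case and $G(\sum_i\phi_i\nu_i)$ in the second. Let $\epsilon=\sup|F-G|+2\|G\|\sqrt v$. Chebyshev's and Hoeffding's inequalities give, for each fixed $(s,a)$,
$$\mathbb P\big(|\hat Q_h-\mathbb B_h\hat V_{h+1}|(s,a)>(H-h)\epsilon\big)\le e^{-B/8}.$$

**Step 3: avoiding a union bound over states.** Let $\mathcal Z_h$ be the set of states at which this error bound fails for some action. Each fixed state lies in $\mathcal Z_h$ with probability at most $Ae^{-B/8}$, and $\mathcal Z_H$ is empty. By Markov's inequality, with probability at least $1-HdAe^{-B/16}$, all the numbers $\mu(\mathcal Z_1)$ and $\psi_{h-1,i}(\mathcal Z_h)$ are at most $e^{-B/16}$.

Let $\mathcal U_1=\{\mu\}$. For $h>1$, let $\mathcal U_h$ contain all next-state laws that the adversary can produce at stage $h-1$. By convexity of KL, in either model each $p\in\mathcal U_h$ satisfies $\mathrm{KL}(p\|P_{h-1}(\cdot|s,a))\le\rho$ for some $(s,a)$. Data processing gives $\rho\ge p(\mathcal Z_h)B/16-\log2$. So for every $h$ and $p\in\mathcal U_h$,
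$$p(\mathcal Z_h)\le\zeta:=16(1+\rho)/B.$$

**Step 4: propagation.** Write $\|f\|_{(h)}=\sup_{p\in\mathcal U_h}p(|f|)$. Then $|\mathbb B_hV-\mathbb B_hV'|\le\|V-V'\|_{(h+1)}$ pointwise. Let $V$ be either $V^*$ or $V^{\hat\pi}$. Clipping cannot increase the distance to $V_h$, so
$$\|\hat V_h-V_h\|_{(h)}\le(H-h)\epsilon+H\zeta+\|\hat V_{h+1}-V_{h+1}\|_{(h+1)}.$$
Sum over $h$, using $\hat V_H=V_H$, and add the bounds for the two choices of $V$. This gives $\operatorname{SubOpt}(\hat\pi)\le2\binom H2\epsilon+2H^2\zeta$. ∎

## C Proof of Lemma 4.2

Let $\bar\nu\in\mathcal C$ be the common mean of $\omega_0$ and $\omega_1$. Let $2\gamma>0$ be a lower bound on all entries of laws in $\mathcal C$. Set
$$\tau=d^{-1/(k+1)}/\log^3d,\qquad\ell=1/\log^2d.$$
All estimates below are uniform in $T$.

**Step 1: damping the well-measured directions.** For a diagonal matrix $D$ with entries $D_i\in(0,1]$, let $K=ND\Sigma D$ and $L=K(K+\tau I)^{-1}$. Choose $D$ to minimize
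$$\log\det(I+K/\tau)-2\ell\sum_i\log D_i .$$
A minimizer exists, because both terms are nonnegative and the second diverges when some $D_i\to0$. The derivative with respect to $\log D_i$ is $2L_{ii}-2\ell$. Hence $L_{ii}\le\ell$ for every $i$, with equality on $U=\{i:D_i<1\}$. It follows that
$$\ell|U|\le\operatorname{tr}L\le\operatorname{tr}K/\tau\le N/(m\tau).$$
The bound on $N$ now gives $|U|\le m/\log d$. By Cauchy–Schwarz,
$$\phi_U(a)\le(\log d)^{-1/2}\quad\text{for every }a.\tag{6}$$
Put $M=D(I-L)$. Then $\|M\|\le1$ and
$$NM^\top\Sigma M=\tau^2K(K+\tau I)^{-2}\preceq(\tau/4)I.\tag{7}$$
The matrix $M$ does not depend on $T$.

**Step 2: the priors.** Independently draw $\eta_i\sim\omega_1$ for $i\in T$ and $\eta_i\sim\omega_0$ for $i\notin T$. Let $\xi_i=\eta_i-\bar\nu$, and define
$$\nu_i=\bar\nu+\sum_jM_{ij}\xi_j=(1-D_i)\bar\nu+D_i\eta_i-D_i\sum_jL_{ij}\xi_j.$$
With $r=(\log d)^{-1/4}$, let $\mathcal E$ be the event that
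$$\max_i\Big\|\sum_jL_{ij}\xi_j\Big\|_\infty\le r,\qquad\max_a\Big|\sum_i\phi_i(a)F(\eta_i)-f_0-(f_1-f_0)\phi_T(a)\Big|\le r.$$
Since $L^2\preceq L$, we have $\sum_jL_{ij}^2\le\ell$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le2d|\mathcal X|e^{-2r^2/\ell}+2Ae^{-2r^2m}=o(1).$$

On $\mathcal E$, each $\nu_i$ has total mass one and is within $r$ of $\mathcal C$. For large $d$ it is therefore a law with all entries at least $\gamma$. Moreover, $\|\nu_i-\eta_i\|_\infty\le r$ for $i\notin U$. Let $\Pi_T$ be the law of $(\nu_i)_i$ conditioned on $\mathcal E$. Part (i) follows from (6) and the uniform continuity of $F$.

**Step 3: simulating the data from Gaussian observations.** All Gaussian vectors below live in the sum-zero subspace of $\mathbb R^{\mathcal X}$. Put $\sigma=\sqrt\tau\log d$. Let $W_i=\sigma\xi_i+g_i$, where the $g_i$ are independent standard Gaussians. We generate a dataset from $W$ without knowing $T$.

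Draw $a_1,\dots,a_N\sim\bar\pi$. Let $Z$ be the $N\times d$ matrix with rows $\phi(a_t)^\top M$, each of squared norm at most $1/m$. By (7) and Fact F.1, $Z^\top Z\preceq\tau I$ except with probability $d(e/4)^{\tau m}$. This probability is $o(1)$, because $\tau m\ge d^{1/2-o(1)}$. In the exceptional case, output an arbitrary dataset.

Otherwise, the noise in $ZW/\sigma=Z\xi+Zg/\sigma$ has covariance $ZZ^\top/\sigma^2\preceq I/\log^2d$ across samples. Add independent Gaussian noise to raise this covariance to exactly $I/\log^2d$. After adding $\bar\nu$ to each row, we obtain
$$\tilde p_t=p_t+g_t'/\log d,\qquad p_t=\sum_i\phi_i(a_t)\nu_i.$$
Given $\xi$ and the actions, the $g'_t$ are independent standard Gaussians. Draw the $t$-th reward from $\tilde p_t$ if it is a probability vector, and set it to $0$ otherwise.

The event $\max_t\|g_t'\|_\infty\le\gamma\log d$ fails with probability at most $2N|\mathcal X|e^{-\gamma^2\log^2d/2}=o(1)$. Conditioned on it, the $g'_t$ remain independent and symmetric. If $\mathcal E$ also holds, each $\tilde p_t$ is then a probability vector with mean $p_t$. So the rewards are independent with laws exactly $p_t$. The simulated dataset is therefore within $o(1)$ in total variation of the dataset under $\Pi_T$.

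**Step 4: moment matching.** Let $\varphi$ be the standard Gaussian density. Let $w_0$ and $w_1$ be the densities of $W_i$ under $\omega_0$ and $\omega_1$. Since $\xi_i$ is centered and $\|\xi_i\|_2^2\le2$, Jensen's inequality gives $w_0\ge e^{-\sigma^2}\varphi$.

For independent $\xi$ and $\xi'$ generated under $\omega_b$ and $\omega_{b'}$, we have $\int w_bw_{b'}/\varphi=\mathbb E e^{\sigma^2\langle\xi,\xi'\rangle}$. Expanding the exponential, the terms of degree at most $k$ cancel, and
$$\chi^2(w_1\|w_0)\le e^{\sigma^2}\sum_{j>k}\frac{\sigma^{2j}}{j!}\big\|\mathbb E_{\omega_1}\xi^{\otimes j}-\mathbb E_{\omega_0}\xi^{\otimes j}\big\|^2\le4e^{\sigma^2}\sum_{j>k}\frac{(2\sigma^2)^j}{j!}.$$
Since $\sigma^2=d^{-1/(k+1)}/\log d$, the right side is $o(1/d)$. By $\mathrm{KL}\le\chi^2$, additivity of KL and Pinsker's inequality, the law of $W$ is within $o(1)$ of $w_0^{\otimes d}$. Let $\mathbb Q$ be the output law of Step 3 when $W\sim w_0^{\otimes d}$. This proves (ii). ∎

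## D Proof of Theorems 4.1 and 4.2

### D.1 Upper Bounds

Fix $G$ of degree $k$ with $2\sup|F-G|$ arbitrarily close to $\Delta_k$. Take $B=\lceil32\log(dA)\rceil$. For $\alpha>1$ we have $u=d^{2-\alpha+o(1)}$ and $cmn=d^{\alpha-1+o(1)}$. So the failure probability in Theorem 4.3 is $o(1)$.

In the $d$-rectangular case, $v\to0$ when $k(2-\alpha)<1$. This proves Theorem 4.2(b). In the $(s,a)$-rectangular case, $v\to0$ for every fixed $k$. Since $\Delta_k\to0$, this proves Theorem 4.2(c).

For the bandit, apply Steps 1 and 2 of Appendix B to the observed rewards, with a union bound over actions. With probability $1-o(1)$, every median is within $o(1)$ of $\sum_i\phi_i(a)G(\nu_i)$. The greedy action $\hat a$ then satisfies
$$Q(a^*)-Q(\hat a)\le\sum_i\big(\phi_i(a^*)-\phi_i(\hat a)\big)(F-G)(\nu_i)+o(1)\le\overline\kappa\operatorname{osc}(F-G)+o(1).$$
This proves Theorem 4.1(b).

### D.2 Lower Bound for the Bandit

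When $\alpha<2-\frac1{k+1}$, Lemma 4.2 applies for all large $d$. Given a learner, let $\pi$ be its mean output under $\mathbb Q$. Choose $a$ with $\frac12\|\phi(a)-\phi(\pi)\|_1\ge\underline\kappa$, and let $T=\{i:\phi_i(a)>\phi_i(\pi)\}$. Under $\Pi_T$, the expected suboptimality is at least
$$(f_1-f_0)\big(\phi_T(a)-\phi_T(\pi)\big)-3\delta_d\ge\underline\kappa(f_1-f_0)-3\delta_d.$$
Lemma 4.1(a) now gives Theorem 4.1(a).

### D.3 Lower Bounds for MDPs

**The features.** Let $d'=d/2$. We first build a bandit design in dimension $d'$ with two kinds of action.

- There are $d'$ exploring actions, with features $e_i/\sqrt{d'}+(1-1/\sqrt{d'})\mathbf 1/d'$.
- Partition $[d']$ into $\lceil\log d\rceil$ blocks of nearly equal size. Each block has an action whose feature is uniform on it.

The behavior policy is uniform on the exploring actions. Their feature matrix is symmetric with least eigenvalue $1/\sqrt{d'}$, so $\Sigma\succeq I/d'^2$. All features have squared norm $O(\log d/d)$. Every $\phi(\pi)$ gives some block mass at most $1/\log d$, so $\underline\kappa\to1$.

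The MDP has state space $\mathcal X$, the same actions and behavior policy, and
$$\phi(x,a)=\big(x\,\phi(a),\,(1-x)\,\phi(a)\big),\qquad\theta_h=(\mathbf 1,\mathbf 0).$$
Thus $r_h(x,a)=x$. Since the logged action is independent of the current state $x_h$,
$$\Sigma_h\succeq\min\{\mathbb P(x_h=0),\mathbb P(x_h=1)\}\,I/d'^2.\tag{8}$$

**The bound $\Delta_k$.** Use a pair from Lemma 4.1(a), and let $\mu$ be uniform on $\{0,1\}$. At stage $1$, let factors $i$ and $d'+i$ both equal $\nu_i$, where $(\nu_i)_i\sim\Pi_T$. At later stages, let every factor equal $\bar\nu$. The minimum in (8) is at least $\gamma$, so these instances lie in $\mathcal M_H(d)$ for large $d$.

For every policy and every $h\ge2$,
$$V_h^\pi(x)=x+(H-h)F(\bar\nu).\tag{9}$$
The suboptimality of $\pi$ therefore equals that of the bandit policy $\mathbb E_{x\sim\mu}\pi_1(\cdot|x)$. The trajectories can be simulated from bandit data. Section D.2 gives $\liminf\mathfrak R_H\ge\Delta_k$.

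**The bound $(1-\epsilon_k)\binom H2\Delta_k$.** Use a pair from Lemma 4.1(b), and let $\mu(0)=1/\log d$. Draw independent uniform blocks $T_1,\dots,T_{H-1}$. At each stage $h<H$, independently draw the first $d'$ factors from $\Pi_{T_h}$. All other factors are point masses at $0$, so state $0$ is absorbing.

Then $\mathbb P(x_h=0)\ge1/\log d$ and $\mathbb P(x_h=1)\ge\gamma^H/2$. By (8), these instances also lie in $\mathcal M_H(d)$ for large $d$.

Let $Q^{(h)}$ be the bandit value function of the stage-$h$ factors, extended linearly to randomized actions. We have $V_h^\pi(0)=0$, and backward induction gives
$$V_1^\pi(1)=\sum_{j=0}^{H-1}\prod_{h=1}^jQ^{(h)}\big(\pi_h(\cdot|1)\big).$$
By Lemma 4.2(i), playing block $T_h$ at stage $h$ earns $\sum_jf_1^j-o(1)$.

The trajectories can be simulated from $H-1$ independent bandit datasets. By Lemma 4.2(ii), up to $o(1)$ in total variation the learner's policy is independent of $(T_h)_h$. For any fixed $\pi$ and a uniform block $T$, we have $\mathbb E\phi_T(\pi)\le1/\log d$. So the learner earns $\sum_jf_0^j+o(1)$ in expectation. Since $\mu(1)\to1$,
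$$\liminf\mathfrak R_H\ge\sum_{j=1}^{H-1}(f_1^j-f_0^j)\ge\binom H2f_0^H(f_1-f_0).$$
Lemma 4.1(b) and Proposition 4.1 complete the proof of Theorem 4.2(a). ∎

## E Proof of Section 5

*Proof of Theorem 5.1.* By the implicit function theorem, $q$ is real analytic on $(0,e^{-\rho})$. If it were a polynomial on a subinterval, it would be one on the whole interval, contradicting (5).

Choose a nondegenerate compact interval around $p_0$ on a neighborhood of which $\beta^*>\underline\beta$. For every $k$, the duality argument of Appendix A gives a $k$-matched pair on this interval with $f_1>f_0$.

Pick $k$ with $\alpha<2-\frac1{k+1}$, and use this pair in the first construction of Section D.3. By Lemma 4.2(i), every factor lies in the chosen neighborhood for large $d$. By (9), every continuation value is $x$ plus a constant. Adding a constant does not move the dual maximizer, so the instances lie in the restricted class. The minimax suboptimality is at least $f_1-f_0-o(1)$. ∎

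*Proof of Theorem 5.2.* It suffices to prove the two conclusions of Lemma 4.2 for the transcript of a given learner, since Section D.2 then applies unchanged. Use the notation of Appendix C, but set $\nu_i=\eta_i$. Hoeffding's inequality gives (i), after conditioning on an event of probability $1-o(1)$.

For (ii), compare the unconditioned priors for two sets $T$ that differ in one index $i$. Condition on all other factors. Let $\mathbb P_0$ be the law of the transcript when $\nu_i=\bar\nu$, and let $p_t$ be the conditional law of the $t$-th reward $Y_t$ under $\mathbb P_0$. The likelihood ratio for $\nu_i=\bar\nu+\xi_i$ is
$$\prod_{t=1}^N(1+\zeta_t),\qquad\zeta_t=\phi_i(a_t)\,\xi_i(Y_t)/p_t(Y_t).$$
Under $\mathbb P_0$, the $\zeta_t$ are martingale differences bounded by $b=\max_{a,i}\phi_i(a)/\gamma$.

Let $S_{j,t}$ be the $j$-th elementary symmetric polynomial in $\zeta_1,\dots,\zeta_t$. The two terms in $S_{j,t}=S_{j,t-1}+\zeta_tS_{j-1,t-1}$ are orthogonal. Induction gives $\mathbb E_0S_{j,N}^2\le\binom Njb^{2j}$.

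The likelihood ratio equals $\sum_jS_{j,N}$, and $S_{j,N}$ has degree $j$ in $\xi_i$. So the terms with $j\le k$ have the same average under $\omega_0$ and $\omega_1$. The two transcript laws therefore differ in total variation by at most
$$\sum_{j>k}(Nb^2)^{j/2}\le d^{(\alpha-2)(k+1)/2+o(1)}=o(1/d).$$
Changing at most $d$ indices one at a time proves (ii), with $\mathbb Q$ the law for $T=\emptyset$. ∎

## F Auxiliary Facts

**Fact F.1 (Tropp, 2012, Theorem 1.1).** *Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/m$. Suppose $\lambda_-I\preceq\mathbb ES\preceq\lambda_+I$. Then*
$$\mathbb P\big(\lambda_{\min}(S)\le\lambda_-/2\big)\le d\,e^{-m\lambda_-/8},\qquad\mathbb P\big(\lambda_{\max}(S)\ge4\lambda_+\big)\le d\,(e/4)^{4m\lambda_+}.$$

**Fact F.2 (Markov's inequality and Jackson's kernel; DeVore & Lorentz, 1993, Chapters 4 and 7).** *A polynomial $G$ of degree $k$ on $[0,1]$ satisfies $\|G'\|_\infty\le2k^2\|G\|_\infty$. For every $n\ge1$, there is an even nonnegative trigonometric polynomial of degree at most $n$ that integrates to one on $[-\pi,\pi]$ and has first absolute moment $O(1/n)$.*
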